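\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}

\title{$\beta$-Plurality Points in $\ell_1$ and\\ Plurality Lotteries in Metrics of Negative Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In general metric spaces, the best possible constant for the $\beta$-plurality problem is $\frac12$. We show that under the $\ell_1$ norm a $(2-\sqrt2)$-plurality point always exists, in every dimension and within every closed convex set that contains the agents. This follows from the same guarantee for lotteries in all proper metric spaces of negative type. For $\ell_1$, we further prove that the optimal constant is $\frac23$ in dimensions three and four, and that no constant above $\frac9{14}$ works in all dimensions. The latter construction also raises the lower bound for proportional clustering in high-dimensional $\ell_1$ from $1.4$ to $\frac{14}{9}$.
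\end{abstract}

\section{Introduction}

A $\beta$-plurality point \citep{ADGH21} is an approximate Condorcet winner for agents in a metric space: there is no other point that brings every member of a strict majority to less than $\beta$ times their current distance. \citet{KP25} observed that this is the one-center case of proportional clustering \citep{CFLM19} under the Droop quota. They asked whether the factor $\frac1\beta = 1+\sqrt2$, then the best known for both problems, can be improved. They singled out the $\ell_1$ and $\ell_\infty$ norms, for which the standard greedy algorithm does no better than in arbitrary metric spaces \citep{MS20}.

\citet{CDO26b} have since shown that the optimal factor for arbitrary metric spaces is $2$, provided that every point may be selected. To our knowledge, this is also the best known bound for $\ell_1$ in unbounded dimension. This norm is the standard model for voting on many issues at once and for dividing a budget \citep{FPPV21}. It is also a case in which the usual geometric arguments are of no help. Its balls are not strictly convex, and for pairwise intersecting balls one may have to almost double the radii before they share a point, just as in a general metric space.

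We show that the factor $2$ can nevertheless be beaten for one center. In every closed convex subset of $\ell_1$, in any dimension, there is a $\beta$-plurality point with
\[
	\beta = 2-\sqrt2 \approx 0.586, \qquad\text{that is,}\qquad \tfrac1\beta = 1+\tfrac{1}{\sqrt2} \approx 1.707 .
\]
Our proof uses the norm only to replace a lottery by its mean. For lotteries, evaluated by expected distance, the bound holds in every proper metric space of negative type. This includes the circle, where single points cannot beat $\beta=\frac12$, and rankings under the Kendall tau distance. The main new ingredient is a piercing theorem for pairwise intersecting balls that each carry a constant share of a common probability measure. For the share $\frac12$, which is the one we need, its constant is best possible.

We complement this with lower bounds. The optimal factor in $\ell_1$ is exactly $\frac32$ in dimensions three and four, and it is at least $\frac{14}{9}$ when the dimension is unbounded. The second bound carries over to any number of centers under the Droop quota and to at least seven centers under the Hare quota. It improves on the lower bound of $1.4$ due to \citet{MS20}.

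Our upper bounds are existence results. They cover one center under the Droop quota and two centers under the Hare quota. We do not improve the factor $2$ for more centers.

\section{Plurality Points, Lotteries, and Negative Type}

We begin with the two problems and what is known about them, and then introduce the class of spaces that we work in.

\subsection{Proportional clustering and plurality points}

Let $(\X,d)$ be a metric space and let $N$ be a set of $n$ agents located in $\X$. Several agents may share a location, and we use the same symbol for an agent and its location. A \emph{$k$-clustering} is a nonempty set $W\subseteq\X$ of at most $k$ centers, and $d(i,W)=\min_{p\in W}d(i,p)$. A \emph{lottery} $P$ is a probability distribution on finitely many points of $\X$, and $d(i,P)=\Ex_{p\sim P}[d(i,p)]$. We refer to both as \emph{outcomes}.

\begin{definition}
	Let $\alpha\ge1$ and $\ell\in\{1,\dots,n\}$. A point $q\in\X$ \emph{$(\alpha,\ell)$-blocks} an outcome $O$ if at least $\ell$ agents $i$ satisfy
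	\[ \alpha\cdot d(i,q)<d(i,O). \]
	A $k$-clustering is \emph{$\alpha$-proportional} if no point blocks it for the Hare quota $\ell=\lceil n/k\rceil$. It is \emph{$\alpha$-Droop proportional} if no point blocks it for $\ell=\lfloor n/(k+1)\rfloor+1$.
\end{definition}

\begin{definition}
	Let $0<\beta\le1$. A point (a lottery) is a \emph{$\beta$-plurality point} (a \emph{$\beta$-plurality lottery}) if no point $(\frac1\beta,\lfloor n/2\rfloor+1)$-blocks it.
\end{definition}

For points, this is the definition of \citet{FF25}, written as Droop proportionality for $k=1$ following \citet{KP25}. The factor $1+\sqrt2$ is due to \citet{CFLM19} for clusterings and to \citet{FF25} for plurality points. Better constants for Euclidean spaces were obtained by \citet{ADGH21}, \citet{FF25}, and \citet{MS20}. The tight factor $2$ of \citet{CDO26b} rests on a fractional solution provided by Scarf's theorem \citep{Scarf67}. We start from the same kind of solution and round it differently.

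We write $\ell_p^m$ for $\R^m$ with the $\ell_p$ norm. In $\ell_1^2$, it is classical that a $1$-plurality point always exists \citep{WT74}. Table~\ref{tab:results} shows our bounds for higher dimensions.

\begin{table}[tb]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & Arbitrary metric & $\ell_1^3$ and $\ell_1^4$ & $\ell_1$, unbounded dimension\\
\midrule
$\beta$-plurality & $\frac1\beta=2^{\,\clubsuit}$ & $\frac1\beta=\frac32$ & $\frac{14}{9}\le\frac1\beta\le1+\frac1{\sqrt2}$\\[4pt]
$\alpha$-proportionality, all $k$ & $\alpha=2^{\,\clubsuit}$ & $\frac32\le\alpha\le2^{\,\clubsuit}$ & $\frac{14}{9}\le\alpha\le2^{\,\clubsuit}$\\
\bottomrule
\end{tabular}
\caption{Bounds on the best factor that can be guaranteed when every point may be selected. Entries marked with $\clubsuit$ are taken from \citet{CDO26b}. The others are shown here.}
\label{tab:results}
\end{table}

\subsection{Metrics of negative type}

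\begin{definition}
	A metric space $(\X,d)$ is of \emph{negative type} if for every finite $\X'\subseteq\X$ there is a map $\varphi$ from $\X'$ to a Euclidean space such that
	\[ d(x,y)=\lVert\varphi(x)-\varphi(y)\rVert_2^2\quad\text{for all }x,y\in\X'. \]
\end{definition}

The space $\ell_p^m$ is of negative type for $1\le p\le2$ \citep{Sch38}. For $p=1$, one sees this by translating $\X'$ into the positive orthant and replacing each coordinate $t$ by the indicator function of $[0,t]$. Hamming and Kendall tau distances are of negative type because they embed into $\ell_1$. So is the circle with its arc length metric, since each point can be replaced by a scaled indicator function of the half circle around it.

A metric space is \emph{proper} if its closed balls are compact. This covers finite spaces, compact spaces, and closed subsets of $\ell_p^m$. We need this assumption only to pass from finitely many to infinitely many points.

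\section{Piercing Balls in Spaces of Negative Type}

Suppose that each agent $i$ has a radius $r_i$, and that $d(i,j)\le r_i+r_j$ for all $i,j$. Then the agent with the smallest radius is within distance $2r_i$ of every agent $i$. In general the factor $2$ cannot be improved, and in a normed space the best factor is its expansion constant \citep{Gru59}. We show that for negative type the factor drops as soon as a random point lies in each ball with constant probability.

\begin{theorem}\label{thm:pierce}
	Let $(\X,d)$ be a finite metric space of negative type, let $U$ be a finite nonempty set of agents in $\X$ with radii $r_i\ge0$, and let $0<\theta\le\frac34$. Suppose that
	\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
		\item $d(i,j)\le r_i+r_j$ for all $i,j\in U$, and
		\item there is a random point $c\in\X$ with $\Pr[d(i,c)\le r_i]\ge\theta$ for all $i\in U$.
	\end{enumerate}
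	Then there is a lottery $P$ on $\X$ with $d(i,P)\le(1+\sqrt{1-\theta})\,r_i$ for all $i\in U$.
\end{theorem}

The idea is as follows. After the Euclidean embedding, a point is good on average exactly if it is close to the mean of the agents. If $c$ were always far from this mean, the agents near $c$ would be displaced in one direction and the remaining agents in the opposite direction. Condition (a) limits how far apart these two groups can be.

\begin{proof}
	Let $\sigma=\sqrt{1-\theta}$ and $\gamma=1-\sigma$, so that $0<\gamma\le\frac12$ and $\theta=\gamma(1+\sigma)$. By the minimax theorem, it suffices to find, for every probability vector $(w_i)_{i\in U}$, a point $x\in\X$ with
	\begin{equation}\label{eq:goal}
		\sum_{i\in U}w_i\,d(i,x)\le(1+\sigma)\sum_{i\in U}w_ir_i .
	\end{equation}
	Fix $w$ and translate the embedding $\varphi$ so that $\sum_iw_i\varphi(i)=0$. All norms in this proof are Euclidean. Define
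	\[
		V=\sum_{i\in U}w_i\lVert\varphi(i)\rVert^2,\quad
		M=\min_{x\in\X}\lVert\varphi(x)\rVert^2,\quad
		e_i=r_i-\lVert\varphi(i)\rVert^2,\quad
		E=\sum_{i\in U}w_ie_i .
	\]
	Then $\sum_iw_id(i,x)=V+\lVert\varphi(x)\rVert^2$ and $\sum_iw_ir_i=V+E$. Since the agents lie in $\X$, we have $M\le V$. We will show that
	\begin{equation}\label{eq:key}
		\gamma M\le(1+\sigma)E .
	\end{equation}
	This gives $V+M=V+\sigma M+\gamma M\le(1+\sigma)(V+E)$, which is \eqref{eq:goal} for the point attaining $M$.

	Expanding the squared norm in (a) yields
	\begin{equation}\label{eq:pair}
		-2\langle\varphi(i),\varphi(j)\rangle\le e_i+e_j\quad\text{for all }i,j\in U.
	\end{equation}
	Summing this over all pairs with weights $w_iw_j$ shows that $E\ge0$.

	Next, draw $c$ as in (b). Put each agent $i$ with $d(i,c)\le r_i$ into a set $S$ with probability $\theta/\Pr[d(i,c)\le r_i]$. Then $\Pr[i\in S]=\theta$ for all $i\in U$. Let
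	\[
		\mu=\sum_{i\in S}w_i,\qquad F=\sum_{i\in S}w_ie_i,\qquad u=\sum_{i\in S}w_i\varphi(i),\qquad v=\varphi(c),
	\]
	and note that $\Ex[\mu]=\theta$ and $\Ex[F]=\theta E$. For $i\in S$, the inequality $d(i,c)\le r_i$ reads $\lVert v\rVert^2-e_i\le2\langle\varphi(i),v\rangle$. Summing over $S$ with weights $w_i$, we get
	\begin{equation}\label{eq:ball}
		\mu\lVert v\rVert^2-F\le2\langle u,v\rangle .
	\end{equation}
	Now sum \eqref{eq:pair} over $i\in S$ and $j\in U\setminus S$ with weights $w_iw_j$. As $\sum_{j\notin S}w_j\varphi(j)=-u$, we obtain
	\begin{equation}\label{eq:cross}
		2\lVert u\rVert^2\le(1-\mu)F+\mu(E-F)=(1-2\mu)F+\mu E .
	\end{equation}

	We claim that every realization of $(c,S)$ satisfies
	\begin{equation}\label{eq:linear}
		2\gamma(\mu-\gamma)M\le(1-2\gamma)F+\mu E .
	\end{equation}
	First suppose that $\mu\ge\gamma$ and let $s=\mu-\gamma$. Using \eqref{eq:ball}, then $\lVert u-sv\rVert^2\ge0$, and then \eqref{eq:cross}, we have
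	\[
		2s\bigl(\mu\lVert v\rVert^2-F\bigr)\le4s\langle u,v\rangle\le2\lVert u\rVert^2+2s^2\lVert v\rVert^2\le(1-2\mu)F+\mu E+2s^2\lVert v\rVert^2 .
	\]
	This rearranges to $2\gamma(\mu-\gamma)\lVert v\rVert^2\le(1-2\gamma)F+\mu E$, and \eqref{eq:linear} follows from $M\le\lVert v\rVert^2$.

	Now suppose that $\mu<\gamma$. Then the left-hand side of \eqref{eq:linear} is at most $0$. The affine function $t\mapsto(1-2t)F+\mu E$ is nonnegative at $t=\mu$ by \eqref{eq:cross}, and at $t=\frac12$ because $E\ge0$. Hence it is nonnegative at $t=\gamma\in[\mu,\frac12]$, which proves the claim.

	Both sides of \eqref{eq:linear} are affine in the random variables $\mu$ and $F$. Taking expectations gives $\gamma(\theta-\gamma)M\le\theta(1-\gamma)E$. We substitute $\theta-\gamma=\gamma\sigma$ and $\theta(1-\gamma)=\gamma\sigma(1+\sigma)$, divide by $\gamma\sigma$, and arrive at \eqref{eq:key}.
\end{proof}

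The assumption of negative type cannot be dropped. Take two disjoint sets $A$ and $B$ of $t$ agents each. Add a point $c_0$ adjacent to all of $B$ and, for each $b\in B$, a point $c_b$ adjacent to all of $A\cup\{b\}$. In the shortest path metric of this bipartite graph, distinct agents have distance $2$, so (a) holds with all radii equal to $1$. Choosing $c_0$ with probability $\frac{t-1}{2t-1}$ and each $c_b$ with probability $\frac1{2t-1}$ gives (b) for $\theta=\frac12$. Yet every point has average distance at least $2-\frac1t$ to the agents.

\section{Plurality Points Beyond One Half}

To apply Theorem~\ref{thm:pierce}, we need radii on which no large group of agents can improve. We obtain them from fractional stable matchings. The following consequence of Scarf's lemma is due to \citet{AF03}.

\begin{lemma}[\citealp{AF03}]\label{lem:scarf}
	Consider a finite hypergraph in which every vertex $i$ has a linear order $\succeq_i$ on the edges containing it. There are weights $z_e\ge0$ such that $\sum_{e\ni i}z_e\le1$ for every vertex $i$, and every edge $e$ contains a vertex $i$ with $\sum_{f\ni i,\,f\succeq_ie}z_f=1$.
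\end{lemma}

Parallel edges may be allowed here. Indeed, we can add a private vertex to each edge. If the equality for $e$ holds at its private vertex, then $z_e=1$, and so it holds at every vertex of $e$.

The next lemma is a variant of the fractional core of \citet[Lemma~3.1]{CDO26b}. We include a proof for completeness.

\begin{lemma}\label{lem:radii}
	Let $\X$ be finite and $\ell\in\{1,\dots,n\}$. There are a nonempty set $U\subseteq N$, radii $(r_i)_{i\in U}$, and nonnegative weights on $\X$ with total at most $n/\ell$ such that
	\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
		\item for every $i\in U$, the ball $\{x\in\X: d(i,x)\le r_i\}$ has weight at least $1$, and
		\item for every $q\in\X$, every set of $\ell$ agents contains some $i\in U$ with $d(i,q)\ge r_i$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	For each set $S$ of $\ell$ agents and each $q\in\X$, create an edge $(S,q)$ with vertex set $S$. Agent $i$ prefers edges with smaller $d(i,q)$ and breaks ties arbitrarily. Let $z$ be given by Lemma~\ref{lem:scarf}, and give the point $q$ the weight $\sum_Sz_{(S,q)}$. Summing the vertex constraints shows that the total weight is at most $n/\ell$.

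	Let $U$ consist of the agents whose edges have total weight exactly $1$. For $i\in U$, let $r_i$ be the largest value of $d(i,q)$ among the edges $(S,q)$ with $i\in S$ and $z_{(S,q)}>0$. Then (i) holds. Each edge $(S,q)$ contains an agent $i$ whose weakly preferred edges have total weight $1$. This agent is in $U$, and it weakly prefers all of its edges of positive weight to $(S,q)$. Hence $r_i\le d(i,q)$, which proves (ii) and shows that $U\neq\emptyset$.
\end{proof}

We also record the compactness argument that reduces everything to finitely many points. Fix an agent $i_0$, let $\Delta$ be the diameter of $N$, and let $K=\{x\in\X:d(i_0,x)\le2\Delta\}$. The \emph{cost vector} of an outcome $O$ is $(d(i,O))_{i\in N}$.

\begin{lemma}\label{lem:compact}
	Fix $\alpha$ and $\ell$, and let $\mathcal O$ be a family of outcomes whose cost vectors form a compact set. Suppose that for every finite $Q$ with $N\subseteq Q\subseteq K$, some outcome in $\mathcal O$ is blocked by no point of $Q$. Then some outcome in $\mathcal O$ is blocked by no point of $\X$.
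\end{lemma}
\begin{proof}
	Blocking is defined by strict inequalities. So for each $q\in K$, the cost vectors that $q$ does not block form a closed subset of a compact set. These subsets have the finite intersection property, and thus some outcome is blocked by no point of $K$. If $q\notin K$, then $d(i,q)>\Delta\ge d(i,i_0)$ for all $i\in N$. Therefore every outcome blocked by $q$ is also blocked by $i_0\in K$.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{thm:main}
	In a proper metric space of negative type, every set of agents admits a $(2-\sqrt2)$-plurality lottery. If the space is a closed convex subset of $\ell_p^m$ with $1\le p\le2$, then every set of agents admits a $(2-\sqrt2)$-plurality point.
\end{theorem}
\begin{proof}
	Let $\alpha=1+\frac1{\sqrt2}=\frac1{2-\sqrt2}$ and $\ell=\lfloor n/2\rfloor+1$. The cost vectors of the lotteries on $K$ form the convex hull of a compact subset of $\R^n$, and this hull is compact. By Lemma~\ref{lem:compact}, it therefore suffices to treat a finite space $Q$ with $N\subseteq Q\subseteq K$.

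	Apply Lemma~\ref{lem:radii} to $Q$. The total weight is less than $2$ and each ball in (i) has weight at least $1$. Thus any two of these balls intersect, which gives condition (a) of Theorem~\ref{thm:pierce}. Drawing $c$ proportionally to the weights gives condition (b) with $\theta=\frac12$. We obtain a lottery $P$ on $Q$ with $d(i,P)\le\alpha r_i$ for all $i\in U$. By (ii), for each $q\in Q$, every set of $\ell$ agents contains an agent $i$ with $\alpha\cdot d(i,q)\ge\alpha r_i\ge d(i,P)$. Hence $q$ does not block $P$.

	For the second statement, let $x$ be the mean of a $(2-\sqrt2)$-plurality lottery $P$. Then $x\in\X$, and $d(i,x)\le d(i,P)$ for all $i\in N$ by convexity of the norm. So no point blocks $x$.
\end{proof}

Note that the selected point respects any closed convex constraint that the agents' locations satisfy. For example, taking $\X$ to be the probability simplex with the $\ell_1$ distance gives a $(2-\sqrt2)$-plurality point in the budget aggregation model of \citet{FPPV21}. For three equally spaced agents on a circle, no point achieves $\beta>\frac12$ \citep{FF25}. Thus the lottery in the first statement cannot be replaced by a point in general.

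Under the Hare quota, the same argument handles a second center.

\begin{theorem}\label{thm:two}
	In a closed convex subset of $\ell_p^m$ with $1\le p\le2$, there always is a $(1+\frac1{\sqrt2})$-proportional $2$-clustering.
\end{theorem}
\begin{proof}
	The set $K$ is compact and convex. We use Lemma~\ref{lem:compact} for the $2$-clusterings contained in $K$. Given a finite $Q$, apply Lemma~\ref{lem:radii} with $\ell=\lceil n/2\rceil$, so that the total weight is at most $2$. Open the first center at a point $c_0$ of positive weight, and let $U'=\{i\in U:d(i,c_0)>r_i\}$.

	The balls of the agents in $U'$ are contained in $Q\setminus\{c_0\}$, which has weight less than $2$. If $U'\neq\emptyset$, then Theorem~\ref{thm:pierce} applies to $U'$ with $\theta=\frac12$, and we open the second center at the mean of the resulting lottery. Every $i\in U$ now has a center within distance $(1+\frac1{\sqrt2})r_i$. By (ii), no point of $Q$ blocks the clustering.
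\end{proof}

\section{Tight Bounds in Three and Four Dimensions}

In the first two dimensions in which $\ell_1$ lacks Condorcet winners, we can determine the constant exactly. For existence we combine Lemma~\ref{lem:radii} with a classical projection \citep{Gru60}. The matching instance has five agents.

\begin{theorem}\label{thm:low}
	Let $m\in\{3,4\}$. Every set of agents in $\ell_1^m$ admits a $\frac23$-plurality point. There are five agents in $\ell_1^m$ that admit no $\beta$-plurality point for any $\beta>\frac23$.
\end{theorem}
\begin{proof}
	For existence, we use Lemma~\ref{lem:compact} for the points of the bounding box of $N$. Given a finite $Q$, take $U$ and the radii as in the proof of Theorem~\ref{thm:main}, so that $d(i,j)\le r_i+r_j$ on $U$. For each $s\in\{-1,1\}^m$, the intervals $[\langle s,i\rangle-r_i,\langle s,i\rangle+r_i]$ with $i\in U$ intersect pairwise, and so they share a number $t_s$. Let $x=\Ex_s[t_s\,s]$ for uniformly random $s$. Since $i=\Ex_s[\langle s,i\rangle s]$, every $i\in U$ satisfies
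	\[
		\lVert x-i\rVert_1=\max_{\tau\in\{-1,1\}^m}\Ex_s\bigl[(t_s-\langle s,i\rangle)\langle s,\tau\rangle\bigr]\le r_i\cdot\Ex_s\lvert s_1+\dots+s_m\rvert=\tfrac32\,r_i .
	\]
	Clipping $x$ to the bounding box does not increase any agent's distance. By (ii), the resulting point is blocked by no point of $Q$ for $\alpha=\frac32$.

	For the lower bound, place agents $1,2,3$ at the first three unit vectors and two further agents at the sum of these vectors. The four locations have pairwise distance $2$. Let $1\le\alpha<\frac32$ and let $x$ be any point. Write $D_j=d(j,x)$ for $j\in\{1,2,3\}$, and let $D_0$ be the distance from $x$ to the doubled location. In each of the first three coordinates, two locations have value $0$ and two have value $1$. Hence $D_0+D_1+D_2+D_3\ge6$.

	Suppose that $D_0+D_j>2\alpha$ for some $j\in\{1,2,3\}$. Both summands are positive, since they differ by at most $2$. The segment between the two locations contains a point at distances $2D_0/(D_0+D_j)$ and $2D_j/(D_0+D_j)$ from them. This point blocks $x$ with three agents.

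	Otherwise, any two of $D_1,D_2,D_3$ sum to at least $6-2\alpha>2\alpha$, and again all three are positive. Say that $D_1\le D_2\le D_3$. Let $t=(D_2-D_1)/(D_1+D_2)$ and let $q$ be $t$ times the first unit vector. Then
	\[
		d(1,q)=1-t=\frac{2D_1}{D_1+D_2}<\frac{D_1}{\alpha},\qquad d(2,q)=d(3,q)=1+t=\frac{2D_2}{D_1+D_2}<\frac{D_2}{\alpha},
	\]
	so $q$ blocks $x$.
\end{proof}

As in \citet[Theorem~3.1]{CDO26a}, distant copies turn this into a lower bound for the Hare quota. With three copies and $k=5$, the quota is $3$ and some copy receives at most one center. Hence no factor below $\frac32$ can be guaranteed for proportional clustering in $\ell_1^3$ or $\ell_1^4$.

\section{Lower Bounds in High Dimensions}

One might now guess that $\frac32$ is the right factor in every dimension. We show that it is not. In high dimensions, a large group of independent random agents behaves like a single agent who attaches a different importance to each coordinate. We first make this precise.

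Let there be $h$ \emph{issues} with weights $\lambda_1,\dots,\lambda_h>0$ that sum to $\Lambda$. Give each agent $i$ a vector $\pi_i\in[0,1]^h$, and for $a\in[0,1]^h$ define
\[
	C_i(a)=\sum_{f=1}^h\lambda_f\bigl(\pi_{if}(1-a_f)+(1-\pi_{if})a_f\bigr).
\]

\begin{lemma}\label{lem:types}
	For some $m$, one can place the agents, and a point $q(a)$ for each $a\in[0,1]^h$, in a subset of $\ell_1^m$ of diameter at most $\Lambda$ such that the following hold.
	\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
		\item We have $d(i,q(a))=C_i(a)$ for all $i$ and $a$, and $d(i,j)=C_i(\pi_j)$ for all $i\ne j$.
		\item For every $x\in\R^m$ and $\eta>0$, there is an $a\in[0,1]^h$ such that all but at most $h/(16\eta^2)$ agents satisfy $d(i,x)\ge C_i(a)-2\Lambda\eta$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Let $\xi_{if}$ be independent Bernoulli variables with means $\pi_{if}$, defined on a finite probability space whose atoms have positive probability. Consider all tuples $x=(x_1,\dots,x_h)$ of real random variables on this space, with the norm $\sum_f\lambda_f\Ex\lvert x_f\rvert$. After rescaling the coordinates, this is $\ell_1^m$. Place agent $i$ at $(\xi_{i1},\dots,\xi_{ih})$ and let $q(a)$ be the constant tuple $a$. The diameter bound and (i) are immediate.

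	For (ii), we may assume that each $x_f$ takes values in $[0,1]$, as clipping does not increase any agent's distance. Then $\lvert\xi_{if}-x_f\rvert=\xi_{if}+x_f-2\xi_{if}x_f$. Setting $a_f=\Ex[x_f]$, we get
	\[
		d(i,x)=C_i(a)-2\sum_{f=1}^h\lambda_f\Cov(\xi_{if},x_f).
	\]
	For fixed $f$, the variables $\xi_{if}-\pi_{if}$ are orthogonal. They have variance at most $\frac14$, and so does $x_f$. Bessel's inequality yields $\sum_i\Cov(\xi_{if},x_f)^2\le\frac1{16}$. Thus, for each $f$, at most $1/(16\eta^2)$ agents have $\Cov(\xi_{if},x_f)>\eta$.
\end{proof}

\begin{theorem}\label{thm:high}
	Let $1\le\alpha<\frac{14}{9}$. For sufficiently large $m$, there is a set of agents in $\ell_1^m$ that admits no $\frac1\alpha$-plurality point. Moreover, $\ell_1^m$ then contains an instance without an $\alpha$-Droop proportional $k$-clustering for every $k\ge1$, and an instance without an $\alpha$-proportional $k$-clustering for every $k\ge7$.
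\end{theorem}
\begin{proof}
	Let $\kappa=\frac{14}9$. We use four issues with weights $(9,9,9,15)$, so that $\Lambda=42$. There are $2T$ agents of type $0$ and $T$ agents of each of the types $1,2,3$, where $T$ is a large multiple of $7$. The vectors of the four types are, in this order,
	\[
		\bigl(\tfrac79,\tfrac79,\tfrac79,1\bigr),\qquad\bigl(1,0,0,\tfrac15\bigr),\qquad\bigl(0,1,0,\tfrac15\bigr),\qquad\bigl(0,0,1,\tfrac15\bigr).
	\]
	Indexing the cost functions by types and writing $A=a_1+a_2+a_3$, we have
	\[
		C_0(a)=36-5A-15a_4,\qquad C_j(a)=12+9A-18a_j+9a_4\quad\text{for }j\in\{1,2,3\}.
	\]
	All four functions are at least $3$ on $[0,1]^4$.

	We claim that for every $a\in[0,1]^4$ there is a $b\in[0,1]^4$ such that at least $3T$ agents $i$ satisfy $\kappa\,C_i(b)\le C_i(a)$. By symmetry, assume that $a_1\le a_2$ and $a_1\le a_3$. Let $\delta_j=a_j-a_1$ for $j\in\{1,2,3\}$, let $\delta=\delta_2+\delta_3$, and let $s=a_1+a_4-\frac{20}{27}$. Substituting gives
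	\[
		C_0(a)=16\kappa-15s-5\delta,\qquad C_j(a)=12\kappa+9s+9\delta-18\delta_j\quad\text{for }j\in\{1,2,3\}.
	\]
	If $s\ge0$, choose $b=(0,\delta_2/\kappa,\delta_3/\kappa,0)$. For $j\in\{1,2,3\}$ we then have
	\[
		\kappa\,C_j(b)=12\kappa+9\delta-18\delta_j\le C_j(a).
	\]
	If $s<0$, choose $b=(1,\delta_2/\kappa,\delta_3/\kappa,1+s/\kappa)$, which lies in $[0,1]^4$ because $s\ge-\frac{20}{27}$. Then
	\[
		\kappa\,C_0(b)=16\kappa-15s-5\delta=C_0(a),\qquad\kappa\,C_1(b)=12\kappa+9s+9\delta=C_1(a).
	\]
	In both cases the listed types comprise $3T$ agents, which proves the claim.

	Choose $\eta>0$ with $\kappa-28\eta>\alpha$, choose $T$ with $T/7\ge1/(4\eta^2)$, and let $\ell=20T/7$. Place the agents as in Lemma~\ref{lem:types}. For any point $x$, take $a$ from that lemma and $b$ from the claim. Then at least $3T-1/(4\eta^2)\ge\ell$ agents satisfy
	\[
		d(i,x)\ge\kappa\,C_i(b)-84\eta\ge(\kappa-28\eta)\,C_i(b)>\alpha\cdot d(i,q(b)).
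	\]
	So every single point is $(\alpha,\ell)$-blocked by some $q(b)$. This remains true if we append further coordinates in which all agents are zero. As $\ell>5T/2$, the first statement follows.

	For more centers we again use distant copies. A \emph{site} is a group of $\ell$ agents at one location. For the Droop quota, take one copy of the above instance and $k-1$ sites. Then $n=5T+(k-1)\ell<(k+1)\ell$. For the Hare quota, take four copies and $k-7$ sites. Then $n=k\ell$. In both cases the quota is at most $\ell$.

	Translate the copies and sites so that they are at distance more than $200$ from each other. Call a center \emph{near} one of them if it is within distance $100$ of one of its agents. Each center is near at most one copy or site. Consider any $k$-clustering, and note that $42\alpha<100$. If some copy or site has no center near it, then the location of any of its agents blocks the clustering. Otherwise, by counting, some copy has exactly one center $x$ near it. The point $q(b)$ that blocks $x$ in this copy is within distance $42$ of all agents of the copy, so it also blocks the clustering.
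\end{proof}

Lemma~\ref{lem:types} also shows that Theorem~\ref{thm:pierce} is tight for $\theta=\frac12$, even in $\ell_1$. Let $\rho=1-\frac1{\sqrt2}$. Take a single issue of weight $1$ and two large groups of agents with $\pi_i=\rho$ and $\pi_i=1-\rho$, respectively. Give all agents the radius $\rho$. Condition (a) holds since $2\rho(1-\rho)\le\rho^2+(1-\rho)^2=2\rho$. Condition (b) holds for a fair coin flip between $q(0)$ and $q(1)$. The cost functions of the two groups sum to $1$. Hence, for any fixed $\eta>0$ and sufficiently large groups, every point has distance at least $\frac12-2\eta$ from some agent. By convexity the same holds for every lottery, and $\frac1{2\rho}=1+\frac1{\sqrt2}$.

\section{Conclusion}

We showed that $\ell_1$ admits better plurality points than general metric spaces, by a margin that does not depend on the dimension. The same holds for lotteries in every proper space of negative type. The best $\beta$ that works for $\ell_1$ in all dimensions lies between $2-\sqrt2\approx0.586$ and $\frac9{14}\approx0.643$. What is its exact value? Our proof uses that majorities are strict only to make the balls intersect pairwise, and the last example shows that this information alone gives nothing better.

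Two further questions seem natural. Can the factor $2$ be beaten for one center in all normed spaces simultaneously, even though Theorem~\ref{thm:pierce} fails without negative type? And can it be beaten in $\ell_1$ for every number of centers? For larger $k$, the balls of the fractional solution no longer intersect pairwise, so a different rounding is needed.

\end{document}
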